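# A Lossless Semi-Definite Programming Test for Strict Quadratic Integral Inequalities with Polynomial Data in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic functionals with polynomial data on $[0,1]$. They may involve a vector-valued function, its derivatives, its boundary values and a semi-separable kernel, and the function is subject to arbitrary linear homogeneous boundary conditions. We prove that if such a functional dominates a positive multiple of the squared $\mathcal L_2$ norm of the function, or of one of its iterated integrals, then its non-negativity has a certificate made of slack integrals and sum-of-squares polynomials. No ellipticity or rank condition is assumed, and the certificate has no denominators. Consequently, for every linear 1-D PDE with polynomial coefficients, an enlarged version of the semi-definite program of Gahlawat and Valmorbida recognizes every coercive Lyapunov functional with polynomial multiplier and kernel, at any smaller decay rate. The strict margin cannot be dropped.

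## I. INTRODUCTION

Lyapunov analysis of a linear Partial Differential Equation (PDE) leads to quadratic integral inequalities, which must hold for all functions satisfying the boundary conditions. For polynomial data in one dimension, Valmorbida, Ahmadi and Papachristodoulou [2] added terms that vanish by the Fundamental Theorem of Calculus (FTC) and tested the integrand with Sum-of-Squares (SOS) polynomials. Gahlawat and Valmorbida [1] extended this to the semi-separable kernels of [3]. They called the vanishing terms *slack integrals*, and obtained one Semi-Definite Program (SDP) for parabolic, hyperbolic and beam equations. The Partial Integral (PI) operator framework [4], [5] rests on a similar SOS test.

These tests are sufficient conditions. When they fail, one does not know whether the Lyapunov Functional (LF) is absent or the test cannot recognize it.

The classical route from positivity to a pointwise certificate is the Riccati equation [9], which requires a positive definite coefficient for the square of the highest derivative. The time derivative of an LF contains no such square. Integration by parts exposes squares of lower order, but their coefficient may be singular everywhere or lose rank at isolated points. At those points Riccati solutions can contain poles, logarithms and fractional powers. Approximating them by polynomials does not suffice, because an $\mathcal L_2$ margin does not absorb errors in derivative terms.

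Exactness is known in special cases. The closest result is that of Chernyavsky, Bramburger, Fantuzzi and Goluskin [7], who prove convergence of SOS relaxations for three classes of local variational problems, including Sturm–Liouville problems. Constant coefficients are treated in [10]. For delay systems, [6] characterizes positivity of the multiplier and kernel terms separately. Convergent outer approximations, which can refute an inequality, are given in [8]. In real algebra, Schmüdgen's theorem for the Weyl algebra [11] requires ellipticity and denominators, and Marshall's theorem on the strip [12] is a scalar commutative analogue of our result.

### A. Contribution

We show that every inequality of the type studied in [1] that holds with an $\mathcal L_2$ margin has a polynomial certificate (Theorem 2). The order, the number of components, the boundary conditions and the degeneracy of the polynomial coefficients are unrestricted. Hence the only conservatism left in the method, as the degree grows, is the choice of the class of LFs (Theorem 3). The same theorem shows that the SOS test for PI operators is exact under a compact margin (Corollary 2).

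Our SDP contains that of [1] and removes its structural restrictions on the variables. Example 4 shows that some enlargement is needed. We give no bound on the degree, and we do not claim that every stable PDE has an LF of the prescribed form.

The proof uses several known tools: Goh's transformation [13], principal solutions [9], the formal theory of singular ODEs [14], double commutation [15], and a penalty argument of Finsler–Hestenes type [16]. The main new step is Proposition 1. It constructs, at each degenerate point, a slack multiplier that is smooth and still loses no information about the inequality.

### B. Outline

Section II states the problem. Section III reduces positive functionals to a normal form. Section IV proves two completeness properties of slack integrals. Section V contains the main result. The analysis at degenerate points is in the Appendix.

### C. Notation

Following [1], for $w:[0,1]\to\mathbb R^\beta$ we use the column vectors
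$$w_\alpha=(w,w',\dots,w^{(\alpha)}),\qquad w^b_\alpha=(w_{\alpha-1}(1),w_{\alpha-1}(0)),\qquad \bar w_\alpha=(w_\alpha,w_\alpha^b).$$
The Sobolev space is $\mathcal H^\alpha$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $\mathcal L_2$. We write $(\mathcal Iw)(x)=\int_0^xw$ and $\omega(x)=x(1-x)$. A star denotes the conjugate transpose or the (formal) adjoint. The letter $C$ denotes positive constants.

## II. PROBLEM STATEMENT

Consider
$$\partial_tw=A(x)w_\alpha,\qquad w(\cdot,t)\in\mathcal B=\{w\in\mathcal H^\alpha:\ Fw^b_\alpha=0\},\tag{1}$$
where $A$ is any real polynomial matrix and $F$ is any real matrix. The LF candidates of [1] are
$$\mathcal V(w)=\tfrac12\int_0^1w^TT_b(x)w\,dx+\int_0^1\!\!\int_0^xw(x)^T\bar T(x,y)w(y)\,dy\,dx,\tag{2}$$
with polynomial $T_b$ and $\bar T$. Let $\mathcal V_\delta=-\dot{\mathcal V}-2\delta\mathcal V$, where $\dot{\mathcal V}$ is obtained by substituting $Aw_\alpha$ for $\partial_tw$. By [1, Theorem 1], solutions decay at rate $\delta$ if, for some $\mu>0$,
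$$\mathcal V\ge\mu\|w\|^2\ \text{ on }\mathcal L_2,\qquad \mathcal V_\delta\ge0\ \text{ on }\mathcal B.\tag{3}$$
Both functionals have the form
$$\mathcal Q(w)=\int_0^1\bar w_\alpha^TU_b(x)\bar w_\alpha\,dx+2\int_0^1\!\!\int_0^xw_\alpha(x)^T\bar U(x,y)w_\alpha(y)\,dy\,dx,\tag{4}$$
with real polynomial $U_b,\bar U$ and $\alpha\ge0$.

*Example 1:* For the hyperbolic system and the beam of [1], as for every system (1) with $\alpha\geq1$, the functional $\mathcal V_\delta$ has no term that is quadratic in $w^{(\alpha)}$.

*Example 2:* For $\partial_tw=((x-\frac12)^2w')'+\lambda w$ with Dirichlet conditions and $\mathcal V=\frac12\|w\|^2$,
$$\mathcal V_\delta=\int_0^1\big((x-\tfrac12)^2w'^2-(\lambda+\delta)w^2\big)dx.$$
Here the leading coefficient vanishes at an interior point even after integration by parts.

For $d\ge1$ put $u=\mathcal I^dw$ and $m=d+\alpha$. Then $\mathcal B$ corresponds to the set of $u\in\mathcal H^m$ with $F_du^b_m=0$, where $F_d$ collects $Fw^b_\alpha=0$ and $u_{d-1}(0)=0$.

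An *expression* is a function $G(x)\bar u_m(x)$, for some $d$ and some polynomial matrix $G$. Integration by parts shows that the integral of an expression over $[0,x]$ or $[0,1]$ is an expression, with a larger $d$. Hence, for all large $d$,
$$\mathcal Q(w)=\int_0^1\bar u_m^TQ_d(x)\bar u_m\,dx,\tag{5}$$
where the symmetric polynomial matrix $Q_d$ depends linearly on $(U_b,\bar U)$.

We say that $\mathcal Q$ is *certified* if, for some $d$ and some polynomial matrix $M$,
$$\mathcal Q(w)=\int_0^1\bar u_m^TM(x)\bar u_m\,dx\quad\forall w\in\mathcal B,\qquad M(x)\succeq0\quad\forall x\in[0,1].\tag{6}$$
The certificates of [1, Theorem 4] are of this form.

**Problem:** Determine whether every functional (4) that is positive on $\mathcal B$ with a margin is certified.

## III. POSITIVE INTEGRAL INEQUALITIES ON HILBERT SPACES

Throughout this section we assume that, for some $\epsilon>0$ and integer $k\ge0$,
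$$\mathcal Q(w)\ge\epsilon\|\mathcal I^kw\|^2,\qquad\forall w\in\mathcal B.\tag{7}$$
We first remove the degeneracy that is present at every $x$.

**Lemma 1.** There are an integer $m\ge1$ and a linear bijection $w\mapsto v$ from $\mathcal B\cap\mathcal C^\infty$ onto
$$\mathcal U=\{v\in\mathcal C^\infty([0,1];\mathbb R^\beta):\ c(v)\in\mathcal J\}$$
with the following properties. Here $c(v)=v^b_{m'}$ for some $m'\ge m$, and $\mathcal J$ is a subspace. The vector
$$y=v_m=(\xi,z),\qquad \xi=v_{m-1},\quad z=v^{(m)},$$
is an expression, and for some $\epsilon_0>0$ and constant matrix $E$,
$$\mathcal Q(w)=\int_0^1q(x,y)\,dx+c^TEc\ \ge\ \epsilon_0\|v\|^2.\tag{8}$$
The quadratic form $q$ has polynomial coefficients, and its $(z,z)$ block $R(x)$ satisfies $\det R\not\equiv0$.

*Proof.* Start from (5) with $d\ge k$. Integration by parts reduces the terms that mix $u^b_m$ and $u_m(x)$ to boundary terms and a term $(u^b_m)^T\int_0^1e(x)u\,dx$. The latter is a boundary term for a larger $d$. Thus $\mathcal Q$ is $\langle Lu,u\rangle$ plus boundary terms, where $L=L^*$ has polynomial coefficients and order at most $2m$. Moreover $\mathcal Q\ge\epsilon\|u\|^2$. Let $(-1)^mR$ be the coefficient of $\partial^{2m}$ in $L$.

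Suppose $\det R\equiv0$. Then $R$ has a polynomial null vector with coprime entries. This vector is the last column of a polynomial matrix $T$ with polynomial inverse. The last row and column of $T^TLT$ have order at most $2m-1$. Their common entry is a real symmetric scalar operator, so its order is even and at most $2m-2$. Therefore the substitution
$$u=T\operatorname{diag}(1,\dots,1,\partial)\,\tilde u,\qquad\tilde u_\beta(0)=0,$$
gives a problem of the same kind whose operator still has order at most $2m$.

After $j$ such steps, $u=Dv$, where the differential operator $D$ maps $\mathbb R[x]^\beta$ onto itself with a kernel of dimension $j$. For compactly supported $v$ we have $\epsilon\|Dv\|^2\le\mathcal Q\le C\|v\|^2_{\mathcal H^m}$, so $D$ has order at most $m$. It therefore induces a surjection
$$\mathbb R[x]^\beta/(x^{l+m})\to\mathbb R[x]^\beta/(x^l),$$
whose kernel has dimension $m\beta$. For large $l$, $\ker D$ embeds in this kernel. Hence $j\le m\beta$ and the procedure stops.

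The inverse map $u\mapsto v$ consists of integrations and polynomial multiplications. Thus $\|v\|\le C\|u\|$ and $v_m$ is an expression. Integration by parts gives (8). ∎

Rapidly oscillating test functions show that $R\succeq0$ on $[0,1]$. Define
$$Z=\{0,1\}\cup\{x\in[0,1]:\det R(x)=0\},\qquad\Omega=[0,1]\setminus Z,\qquad p(x)=\prod_{a\in Z}(x-a).$$
We have $\xi'=A_0\xi+C_0z$ with constant shift matrices. Through this identity, derivatives such as $(\xi^TX\xi)'$ and $(\Gamma\xi)'$ are regarded as forms in $y$.

**Lemma 2.** There is $N_0$ such that $\|p^{N_0}\xi\|^2\le C\int q$ for all $v\in\mathcal C_c^\infty(\Omega)$.

*Proof.* Let $L$ be the operator of $q$, and choose $r\ge1$ with $|R^{-1}|\le C|p|^{-r}$. Fix $x_0\in\Omega$, $i<m$ and a unit vector $e$. Let $h$ be a small fixed multiple of $|p(x_0)|^r$.

On $x<x_0+h$, solve $Lf=e\,\delta_{x_0}^{(i)}$ with $f=0$ for $x<x_0$, where $\delta_{x_0}$ is the Dirac mass. The Cauchy data of $f$ at $x_0^+$ solve a triangular system with diagonal blocks $\pm R(x_0)$. Those of order less than $m$ vanish, so $f\in\mathcal H^m$. By Gronwall's inequality, the derivatives of $f$ up to order $2m$ on $(x_0,x_0+h)$ are bounded by a constant times a fixed power of $1/|p(x_0)|$.

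Cut $f$ off within this interval. We obtain $f_1\in\mathcal H_0^m$ with $Lf_1=e\,\delta^{(i)}_{x_0}+\psi$, where $\|f_1\|_{\mathcal H^m}$ and $\|\psi\|$ obey bounds of the same type. Pair this equation with $v$. By (8) and the Cauchy–Schwarz inequality for the non-negative form $\int q$,
$$|e^Tv^{(i)}(x_0)|\le C|p(x_0)|^{-N_0}\Big(\int q\Big)^{1/2}.\qquad∎$$

The next result treats the points of $Z$. Its proof is given in the Appendix.

**Proposition 1.** There is $N\ge N_0$ with the following property. In a neighbourhood in $[0,1]$ of each $a\in Z$ there are smooth matrix functions $X_a$, real and symmetric, and $\Gamma_a$, complex and possibly with no rows, such that $W_a=q-(\xi^TX_a\xi)'$ satisfies:

1. $p^{2N}|y|^2+|(\Gamma_a\xi)'|^2\le C\,W_a(x,y)$ for all $y$, and the matrix $\Gamma_a(a)$ is surjective.
2. Let $v$ be complex valued and locally $\mathcal H^m$ on one side of $a$. If $\int W_a<\infty$ and $\Gamma_a\xi\to0$ as $x\to a$, then on that side of $a$, near $a$, the function $v$ coincides with the $\mathcal L_2$ limit of a sequence in $\mathcal C_c^\infty(\Omega)$ that is Cauchy for $\int q$.

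**Lemma 3.** There are $\kappa>0$, a constant symmetric matrix $E_1$ and a quadratic form $W(x,y)$ with polynomial coefficients such that, on $\mathcal U$,
$$\mathcal Q=\int_0^1W(x,y)\,dx-\kappa\|p^{N+1}\xi\|^2+c^TE_1c.\tag{9}$$
Moreover $p^{2N}|y|^2\le CW$ on $[0,1]$, and $C^{-1}W_a\le W\le CW_a$ near each $a\in Z$.

*Proof.* Choose a symmetric polynomial matrix $X$ with $X-X_a=O(p^{2N+2})$ at each $a\in Z$. Put
$$W=q-(\xi^TX\xi)'+\kappa p^{2N+2}|\xi|^2.$$
The first two terms differ from $W_a$ by $O(|p|^{2N+1}|y|^2)$, so their sum is at least $W_a/2$ near $a$. Outside these neighbourhoods $R$ is uniformly positive definite, and a large $\kappa$ makes $W$ positive definite. The bounds follow from Proposition 1, and the FTC gives (9). ∎

## IV. SLACK INTEGRALS

We first show that (6) is an SDP. Put $\hat u=(u_{m-1},u^b_m)$. For polynomial matrices $K_1=K_1^T$ and $K_2$, define the symmetric polynomial matrix $S_K$ by
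$$\bar u_m^TS_K(x)\bar u_m=(\hat u^TK_1\hat u)'-\big[\hat u^TK_1\hat u\big]_0^1+\bar u_m^TK_2(x)F_du^b_m.$$
Its integral vanishes on $\mathcal B$. Since $u$ contains iterated integrals of $w$, these terms also play the role of the Green's theorem terms in [1].

**Lemma 4.** If $Q$ is a symmetric polynomial matrix and $\int\bar u_m^TQ\bar u_m=0$ for all $w\in\mathcal B$, then $Q=S_K$ for some $K_1,K_2$.

*Proof.* Write $b=u^b_m$. Integrating by parts by means of $K_1$, we reduce the integrand to
$$\sum_{j=0}^m u^{(j)T}G_ju^{(j)}+\sum_{j=1}^m u^{(j)T}H_ju^{(j-1)}+b^Te(x)u+b^TE_0b,$$
with $G_j(x)$ symmetric, $H_j(x)$ skew-symmetric and $E_0$ constant. Test the Hermitian extension of the form with $\chi(x)e^{i\lambda x}$, where $\chi\in\mathcal C_c^\infty((0,1);\mathbb C^\beta)$ and $\lambda\to\infty$. This shows successively that $G_m,H_m,G_{m-1},\dots,G_0$ vanish.

Adding compactly supported functions to $u$ now gives $b^Te(x)=0$ for $b\in\ker F_d$, and then $b^TE_0b=0$ on $\ker F_d$. Both remaining terms are therefore of the form $\bar u_m^TK_2F_db$. ∎

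A polynomial matrix is positive semi-definite on $[0,1]$ if and only if it equals $\Sigma_0+\omega\Sigma_1$ with SOS matrices $\Sigma_0,\Sigma_1$ [17]. By Lemma 4, $\mathcal Q$ is certified if and only if the following problem is feasible for some $d$ and some degree.

**SDP Problem:** Find polynomial $K_1,K_2$ and SOS $\Sigma_0,\Sigma_1$ such that
$$Q_d+S_K=\Sigma_0+\omega\Sigma_1.\tag{10}$$

We now assume (7) again. Let $\mathcal Y$ be the Hilbert space of measurable $y=(\xi,z)$ with $\|y\|^2_{\mathcal Y}=\int W(x,y)\,dx<\infty$. No differential relation is imposed between the entries of $y$. Let $\mathcal G$ be the closure of $\{(v_m,c(v)):v\in\mathcal U\}$ in $\mathcal Y\times\mathcal J$.

Call a smooth vector function $g$ *admissible* if $|(g^T\xi)'|^2\le CW(x,y)$ for all $x,y$. It defines a bounded linear slack integral
$$\ell_g(y,c)=\int_0^1(g^T\xi)'\,dx-g(1)^T\xi_1+g(0)^T\xi_0,$$
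where $\xi_0,\xi_1$ are the entries of $c$ that stand for $\xi(0),\xi(1)$.

**Theorem 1.** Under (7), $\mathcal G$ is the common kernel of the functionals $\ell_g$ with $g$ admissible and polynomial.

*Proof.* By the FTC, each $\ell_g$ vanishes on $\mathcal G$. Conversely, let $(y,c)$ be in the common kernel.

By Lemma 3, every $g=p^{N+1}g_1$ with $g_1$ smooth is admissible, and $\|\ell_g\|\le C\|g_1\|_{\mathcal C^1}$. Every smooth admissible $g$ is the sum of such a function and a polynomial, which is then admissible too. Approximating $g_1$ by polynomials, we obtain $\ell_g(y,c)=0$ for all smooth admissible $g$.

Taking $g\in\mathcal C_c^\infty(\Omega)$ shows that $y=v_m$ for some $v$ that is locally $\mathcal H^m$ on $\Omega$. By Proposition 1, $(\Gamma_a\xi)'$ is square integrable, so $\Gamma_a\xi$ has one-sided limits at $a$. Now take for $g^T$ the real and imaginary parts of the rows of $\Gamma_a$, cut off away from $a$. At an interior point this shows that the two limits agree. Their value is $\Gamma_a(a)\xi_a$ for some complex vector $\xi_a$, by surjectivity. At an endpoint the limit is $\Gamma_a(a)\xi_a$, with $\xi_a$ taken from $c$.

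Choose a polynomial $\pi$ with $c(\pi)=c$ and $\pi_{m-1}(a)=\xi_a$ for all $a\in Z$. Part 2 of Proposition 1 applies to $v-\pi$ on each side of each point of $Z$. By (9) and Lemma 2, $\int W\le C\int q$ on $\mathcal C_c^\infty(\Omega)$. A partition of unity then shows that $v-\pi$ is a limit, in the norm of $\mathcal Y$, of functions in $\mathcal C_c^\infty(\Omega)$. Adding $\pi$ and taking real parts gives $(y,c)\in\mathcal G$. ∎

## V. MAIN RESULT

**Theorem 2.** Let $\mathcal Q$ be any functional (4) with polynomial data, and let $\mathcal B$ be as in (1). If $\mathcal Q(w)\ge\epsilon\|\mathcal I^kw\|^2$ on $\mathcal B$ for some $\epsilon>0$ and $k\ge0$, then (10) is feasible for some $d$ and some degree.

*Proof.* *Step 1: removal of null directions.* Write $(p^{N+1}\xi)'=\Theta(x)y$. The matrix $\Theta$ is polynomial and $|\Theta y|^2\le CW$. For $y\in\mathcal Y$ let $\zeta=\mathcal I(\Theta y)$. On $\mathcal U$ this equals $p^{N+1}\xi$, because $p(0)=0$. Thus (9) extends to $\mathcal Y\times\mathcal J$ as
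$$\mathcal Q(y,c)=\|y\|_{\mathcal Y}^2-\kappa\|\zeta\|^2+c^TE_1c.$$
This is the squared norm of $(y,c)$ plus a compact form.

By Fatou's lemma, $\mathcal Q\ge\epsilon_0\|v\|^2$ on $\mathcal G$. Hence the zeros of $\mathcal Q$ in $\mathcal G$ form a subspace $\{0\}\times\mathcal J_0$. They are $\mathcal Q$-orthogonal to $\mathcal G$, and $\mathcal G$ projects onto $\mathcal J$. So $c_0^TE_1c=0$ for all $c_0\in\mathcal J_0$ and $c\in\mathcal J$. Also $\ell_g(0,c_0)=0$.

Therefore $\mathcal Q$ and all $\ell_g$ depend only on the projection of $c$ onto $\mathcal J\ominus\mathcal J_0$. We replace $c$ by this projection. Then $\mathcal Q>0$ on $\mathcal G\setminus\{0\}$.

*Step 2: finitely many slack integrals suffice.* Let $g_1,g_2,\dots$ span the admissible polynomials. We claim that, for some $n$,
$$\mathcal Q+n\sum_{i\le n}\ell_{g_i}^2\ \ge\ \tfrac1n\big(\|y\|_{\mathcal Y}^2+|c|^2\big)\qquad\text{for all }(y,c).\tag{11}$$
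Otherwise there are unit vectors $f_n$ violating (11), and a subsequence converges weakly to some $f$. Each $\ell_{g_i}(f_n)$ tends to zero, so $f\in\mathcal G$ by Theorem 1. Weak lower semicontinuity gives $\mathcal Q(f)\le0$, so $f=0$. Compactness then gives $\mathcal Q(f_n)\to1$, a contradiction.

*Step 3: a Riccati equation with continuous coefficients.* Define the state
$$s=\big(c,\ \zeta,\ \mathcal I[(g_1^T\xi)'],\dots,\mathcal I[(g_n^T\xi)']\big).$$
Then $s(0)=(c,0,\dots,0)$ and $s'=H(x)y$, where $H$ is polynomial and $|Hy|^2\le CW$. Identify $W$ with its matrix. The rational matrix $G=HW^{-1}H^T$ is bounded on $\Omega$, so it extends continuously to $[0,1]$.

Write $|\zeta|^2=s^T\Pi s$ and $c^TE_1c+n\sum_{i\le n}\ell_{g_i}^2=s(1)^TE_2s(1)$. By (11), for small $\eta>0$,
$$\int_0^1\big(y^TWy-s^T(\kappa\Pi+\eta I)s\big)dx+s(1)^TE_2s(1)\ \ge\ \eta\big(\|y\|_{\mathcal Y}^2+|c|^2\big).\tag{12}$$
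Solve backwards
$$P'=PGP+\kappa\Pi+\eta I,\qquad P(1)=E_2.$$
Wherever $P$ exists, the integrand in (12) plus $(s^TPs)'$ equals $W(x,\,y+W^{-1}H^TPs)$. Hence $s_0^TP(x_0)s_0$ is the minimum of the cost in (12) on $[x_0,1]$, subject to $s(x_0)=s_0$.

For $s_0=0$ this cost is at least $\eta\|y\|^2_{\mathcal Y}$, by (12) with $y$ extended by zero. The terms involving $s_0$ are bounded by $C|s_0|(|s_0|+\|y\|_{\mathcal Y})$. Thus $P(x_0)$ is bounded uniformly in $x_0$, and $P$ exists on $[0,1]$. By (12), $s(0)^TP(0)s(0)\ge\eta|c|^2$.

*Step 4: the certificate.* Approximate $P$ in $\mathcal C^1$ by a symmetric polynomial matrix $\tilde P$ with $\tilde P(1)=E_2$, so closely that
$$\tilde P'\succeq\tilde PG\tilde P+\kappa\Pi,\qquad s(0)^T\tilde P(0)s(0)\ge0.$$
The slack integrals vanish on $\mathcal U$. Hence, on $\mathcal U$,
$$\mathcal Q=\int_0^1\Big(y^TWy+2s^T\tilde PHy+s^T(\tilde P'-\kappa\Pi)s+s(0)^T\tilde P(0)s(0)\Big)dx.$$
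The integrand is a polynomial quadratic form in $(y,s)$. It is positive semi-definite on $\Omega$ by a Schur complement, and on $[0,1]$ by continuity.

The vector $c$ may involve finitely many boundary derivatives of $w$ of order at least $\alpha$. Restrict to the smooth $w\in\mathcal B$ for which these vanish. Such $w$ are dense in $\mathcal B$ in the $\mathcal H^\alpha$ norm, and for them $y$ and $s$ are expressions. This gives (6) on a dense subspace, and hence on $\mathcal B$. ∎

We now return to stability. Since $Q_d$ is linear in the data, (10) remains an SDP when $T_b$ and $\bar T$ are variables.

**Theorem 3.** Consider any PDE (1). Suppose that a functional (2) satisfies (3) with rate $\delta_1$, and let $\delta<\delta_1$. After multiplying $\mathcal V$ by a positive constant, (10) is feasible at some degree for both $\mathcal V-\|w\|^2$ on $\mathcal L_2$ and $\mathcal V_\delta$ on $\mathcal B$. Conversely, this feasibility implies (3). The supremum of the rates obtained from the SDP therefore equals the supremum of the rates obtainable from (2)–(3).

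*Proof.* Scale $\mathcal V$ so that $\mu=2$. Then $\mathcal V-\|w\|^2\ge\|w\|^2$, and on $\mathcal B$
$$\mathcal V_\delta=\mathcal V_{\delta_1}+2(\delta_1-\delta)\mathcal V\ge4(\delta_1-\delta)\|w\|^2.$$
Apply Theorem 2 to both functionals. The converse follows from (6). ∎

**Corollary 1.** For any functional (4), let $\lambda^\star=\inf\{\mathcal Q(w):w\in\mathcal B,\ \|w\|=1\}$. Then $\lambda^\star$ is the supremum of the $\lambda$ for which $\mathcal Q-\lambda\|w\|^2$ is certified. If the data have rational coefficients and $\lambda^\star>-\infty$, then $\lambda^\star$ can be computed to any prescribed accuracy.

*Proof.* The first claim is Theorem 2 with $k=0$. Feasibility of (10) at a given degree and rational $\lambda$ is decidable by Tarski's theorem, which yields convergent lower bounds. Polynomial test functions yield convergent upper bounds. ∎

A PI operator [4] is a polynomial multiplier plus an integral operator whose kernel is polynomial on each side of the diagonal. Suppose that $\partial^\alpha:\mathcal B\to\mathcal L_2$ is bijective. By Taylor's formula its inverse $\mathcal T$ is a PI operator, which is compact for $\alpha\ge1$. The stability test of [4] uses a margin of the form $\epsilon\mathcal T^*\mathcal T$.

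**Corollary 2.** If a self-adjoint PI operator satisfies $\mathcal P\succeq\epsilon\mathcal T^*\mathcal T$ for such a $\mathcal T$ and some $\epsilon>0$, then
$$\mathcal P=\mathcal Z_0^*\mathcal Z_0+\mathcal Z_1^*\,\omega\,\mathcal Z_1$$
for some rectangular PI operators $\mathcal Z_0,\mathcal Z_1$.

*Proof.* Apply Theorem 2 to $\langle\mathcal Pw^{(\alpha)},w^{(\alpha)}\rangle$. On $\mathcal B$, every expression is a PI operator applied to $w^{(\alpha)}$. ∎

### A. Examples

The functional of Example 2 has the certificate
$$\int_0^1\Big(\big((x-\tfrac12)w'+\tfrac12w\big)^2+(\tfrac14-\lambda-\delta)w^2\Big)dx,\qquad\lambda+\delta\le\tfrac14.$$
The next two examples mark the limits of Theorem 2.

*Example 3 (the margin is needed):* With Dirichlet conditions, $\int(w'^2-\pi^2w^2)$ is non-negative but not certified. For fixed $d$ and degree, the set of $\lambda$ for which (10) certifies $\int(w'^2-\lambda w^2)$ is semi-algebraic over $\mathbb Q$ and lies in $(-\infty,\pi^2]$. If it contained $\pi^2$, then $\pi^2$ would be algebraic.

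*Example 4 (the enlargement is needed):* Let $\alpha=\beta=1$, $F=0$ and
$$\mathcal Q=\|w\|^2+(w(1)-w(0))^2-\int_0^1\!\!\int_0^1w'(x)w'(y)\,dy\,dx,$$
which equals $\|w\|^2$. No slack term of [1] changes the $(w',w')$ entry of the multiplier or of the kernel, and these entries are $0$ and $-1$. The positivity test of [1] treats $w'$ as independent of $w$ and $w^b_1$, so it rejects these data at every degree.

## VI. CONCLUSION

In one dimension, slack integrals and SOS polynomials verify every quadratic integral inequality of the form (4) that holds with the margin (7), however degenerate its polynomial coefficients are. For stability analysis, infeasibility at all degrees and all positive rates therefore means that no LF of the form (2) satisfies (3) with a positive rate. Degree bounds in terms of the margin, and the corresponding question in several space dimensions, are left for future work.

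## APPENDIX

We prove Proposition 1. The plan is to factor $q$ formally with poles allowed, and then to remove the poles.

Fix $a\in Z$. Functions are now complex valued and quadratic forms are Hermitian. By Lemma 2 and (8), for small $\epsilon_1>0$ the form $q_1=q-\epsilon_1p^{2N_0}|\xi|^2$ satisfies
$$\|v\|^2+\|p^{N_0}\xi\|^2+\int q\le C\int q_1,\qquad v\in\mathcal C_c^\infty(\Omega).\tag{13}$$
From now on $L$ is the operator of $q_1$.

If $a$ is interior, put $x=a+t$ and $\nu=1$. At an endpoint put $x=t^2$ or $x=1-t^2$, and $\nu=2$. Each of the *sides* $t>0$ and $t<0$ parametrizes a short interval $J\subset\Omega$ ending at $a$. At an endpoint the two intervals coincide. Primes and integrals always refer to $x$. In both cases a Laurent polynomial in $t$ is square integrable exactly when it has no pole.

**Formal solutions.** Let $\mathbb K=\mathbb C((t))$. Let $\mathcal F_0$ be the $\mathbb K$-span of the $t^s\log^jt$, with $s\in\mathbb C$ and $j\ge0$. Let $\mathcal F=\bigoplus_\phi e^\phi\mathcal F_0$, where $\phi$ runs over finite linear combinations of negative rational powers of $t$.

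We use the Hukuhara–Turrittin–Levelt theorem [14, Chapter 3]: every system $Y'=HY$ over $\mathbb K$ has an invertible fundamental matrix over $\mathcal F$, and the constants of $\mathcal F$ are $\mathbb C$. Every element of $\mathcal F$ has a primitive in $\mathcal F$. Thus a $\beta\times\beta$ operator over $\mathbb K$ of order $j$, with invertible leading coefficient, maps $\mathcal F^\beta$ onto itself with a kernel of dimension $j\beta$. The kernel is *graded*, that is, it is the sum of its intersections with the spaces $e^\phi\mathcal F_0^\beta$.

Conjugation on $\mathcal F$ treats $t$ as positive. The monodromy $\sigma$ replaces $\log t$ by $\log t+2\pi i$. The elements of $\mathcal F_0$ fixed by $\sigma^n$ form the field $\mathbb C((t^{1/n}))$.

For an operator $\ell=\ell^*$, the concomitant is the sesquilinear differential form defined by
$$[f,g]'=f^*\ell g-(\ell f)^*g.$$
On the formal kernel of $\ell$ it is constant and nondegenerate. It pairs the exponent $\phi$ only with $-\bar\phi$. A subspace is *Lagrangian* if it equals its own orthogonal complement.

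We *read* a formal element on the ray $\arg t=j\pi$ by setting $\log t=\log|t|+ij\pi$ and replacing each power series by a smooth function with that Taylor series (Borel's lemma). Formal identities in $e^\phi\mathcal F_0$ then hold up to $e^\phi$ times a *flat* function, meaning one that vanishes to infinite order at $a$ with all its derivatives. On each ray, either $\phi$ is purely imaginary or $\operatorname{Re}\phi\to\pm\infty$ like a power.

Let $\ell\ge0$ on $\mathcal C_c^\infty(\Omega)$. A smooth function $f$ on one side is *small* for $\ell$ if there are smooth functions $f_k$ such that:

- each $f_k$ vanishes near $a$, and $f_k=f$ outside neighbourhoods shrinking to $a$;
- each derivative of $f_k$ is bounded by a power of $1/|t|$, uniformly in $k$;
- $\langle\ell(f_k-f_l),f_k-f_l\rangle\to0$ as $k,l\to\infty$.

Flat functions are small.

**Lemma A.1.** The formal kernel of $L$ has a graded, $\sigma$-invariant Lagrangian subspace $\mathcal S$ with the following property. On each ray on which $\operatorname{Re}\phi$ is bounded above, the elements of $\mathcal S\cap e^\phi\mathcal F_0^\beta$ are small.

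*Proof.* *Step 1: scalar operators.* Let $\ell\ne0$ be a real symmetric scalar operator with polynomial coefficients, non-negative on $\mathcal C_c^\infty(\Omega)$. With $\theta=t\,d/dt$, write for each $\phi$
$$e^{-\phi}\ell e^\phi=t^{-\nu-2s_0}\Big(b(\theta)+\sum_it^{\varepsilon_i}b_i(\theta)\Big).\tag{14}$$
The sum is finite, $s_0$ and the $\varepsilon_i>0$ are rational, and $b\ne0$ and the $b_i$ are polynomials. By the Frobenius recursion, the solutions in $e^\phi\mathcal F_0$ are freely parametrized by the coefficients of $e^\phi t^s\log^jt$, where $s$ is a root of $b$ of multiplicity greater than $j$. Applying $\sigma$, or changing the ray, preserves $s_0$ and the roots of $b$.

Suppose first that $-\bar\phi$ is not in the $\sigma$-orbit of $\phi$. Such orbits occur in pairs. We put into $\mathcal S$ all solutions belonging to one orbit of each pair, and none belonging to the other. These exponents are imaginary on no ray, so the required smallness follows from flatness.

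Suppose next that $-\bar\phi=\sigma^j\phi$. This says precisely that $\phi$ is imaginary on the ray $\arg t=j\pi$. Work on that ray, writing $t$ for $|t|$ and $r=\log t$. For a test function $f=e^\phi t^{s_0}h(r)$, (14) gives
$$\langle\ell f,f\rangle=\nu\int\bar h\Big(b(s_0+\partial_r)+\sum_ie^{\varepsilon_ir}b_i(s_0+\partial_r)\Big)h\,dr.\tag{15}$$
Translating $h$ to $r=-\infty$ shows that $b\ge0$ on the line $\operatorname{Re}s=s_0$. On this line, therefore, $b=|b_+|^2$, where $b_+$ has half the degree of $b$ and its roots lie in $\operatorname{Re}s\ge s_0$.

We put into $\mathcal S$ those solutions in which all powers $t^s$ have $\operatorname{Re}s\ge s_0$, and whose terms with $\operatorname{Re}s=s_0$ add up to $e^\phi t^{s_0}h_0(r)$ with $b_+(s_0+\partial_r)h_0=0$. They form a space of dimension $\deg b_+$. The definition is independent of the ray and compatible with $\sigma$.

These solutions are small. Take $f_k=\chi(r/k)f$, where $\chi=1$ on $[-1,\infty)$ and $\chi=0$ on $(-\infty,-2]$. Each term of $h_0$ is a multiple of $r^le^{i\lambda r}$, with $l$ less than the multiplicity of $s_0+i\lambda$ in $b_+$. Hence $b_+(s_0+\partial_r)(\chi(r/k)h_0)$ is $O(1/k)$ and is supported in an interval of length $k$. For $k'>k$, all other contributions to (15) for $f_k-f_{k'}$ are exponentially small in $k$. So the value of (15) is $O(1/k)$.

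Two such solutions $f,g$ have zero concomitant on this ray. To see this, cut them off away from $a$. The numbers $\langle\ell f_k,g_{k'}\rangle$ have a joint limit. Since $\ell f$ and $\ell g$ are flat, the two iterated limits are $\langle\ell f,g\rangle$ and $\langle f,\ell g\rangle$. Their difference is, up to sign, the concomitant, which is therefore zero. Shifting $\log t$ by $-ij\pi$ identifies the formal constant $[f,\sigma^jg]$ with this concomitant.

Thus $\mathcal S$ is isotropic and has half the dimension of $\ker\ell$, so it is Lagrangian.

*Step 2: systems.* By (13), $g^*Lg\neq0$ for every nonzero column $g$ of polynomial differential operators. Apply Gram–Schmidt over the skew field of fractions of these operators, and clear denominators on the right. This gives a triangular matrix $V$ of polynomial differential operators, with nonzero diagonal, such that
$$V^*LV=\operatorname{diag}(\ell_1,\dots,\ell_\beta).$$
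Step 1 applies to each $\ell_i$. Let $\mathcal S_0$ be the direct sum of the resulting subspaces.

Let $\mathcal N=\ker V$ and $j=\dim\mathcal N$. By triangularity, $V$ and $V^*$ are surjective and $\dim\ker V^*=j$. Hence
$$\dim\ker LV=j+2m\beta,\qquad\dim\ker V^*LV=2j+2m\beta.$$
On $\ker LV$, the concomitant of $V^*LV$ at $(f,g)$ equals that of $L$ at $(Vf,Vg)$. By dimension, $\ker LV=\mathcal N^\perp$.

Therefore $\mathcal S=V(\mathcal S_0\cap\mathcal N^\perp)$ is isotropic, of dimension
$$\dim(\mathcal S_0\cap\mathcal N^\perp)-\dim(\mathcal S_0\cap\mathcal N)=m\beta.$$
It is graded and $\sigma$-invariant. Finally, $V$ maps functions that are small for $V^*LV$ to functions that are small for $L$. ∎

The Cholesky pivots of $R$ are positive on both sides, so they are squares in $\mathbb K$. Hence $R=R_0^*R_0$ with $R_0$ meromorphic in $t$.

For a sufficiently short $J$, let $\mathcal D$ be the space of functions that coincide near $a$ with the $\mathcal L_2$ limit of a sequence in $\mathcal C_c^\infty(J)$ that is Cauchy for $\int q$. By (13), functions that are small for $L$ belong to $\mathcal D$.

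**Lemma A.2.** There are a Hermitian matrix $X_0$ and an operator $B_0$ of order $m$ with leading coefficient $R_0$, both over $\mathbb K$, such that
$$q_1=|B_0v|^2+(\xi^*X_0\xi)',\qquad\ker B_0=\mathcal S.\tag{16}$$
On either side, every locally $\mathcal H^m$ function $v$ with $B_0v\in\mathcal L_2$ and $p^{N_0}\xi\in\mathcal L_2$ belongs to $\mathcal D$.

*Proof.* Write $q_1=z^*Rz+2\operatorname{Re}z^*S_1\xi+\xi^*S_2\xi$. The equation $Lv=0$ is equivalent to the Hamiltonian system
$$\xi'=A_0\xi+C_0z,\qquad\lambda'=-A_0^T\lambda+S_1^Tz+S_2\xi,\qquad z=R^{-1}(C_0^T\lambda-S_1\xi),$$
which we write as $\nabla(\xi,\lambda)=0$. Its concomitant is $\lambda^*\tilde\xi-\xi^*\tilde\lambda$.

Choose $n$ such that $\sigma^n$ fixes all exponents $\phi$ that occur. Taking a logarithm of $\sigma^n$ on each graded part, we obtain a basis of $\mathcal S$ of the form $\hat Yt^\Lambda e^\Phi$. Here $\hat Y$ has full column rank over $\mathbb C((t^{1/n}))$, $\Phi$ is diagonal, and $\Lambda$ is constant and commutes with $\Phi$. The column space $\mathcal M$ of $\hat Y$ is isotropic, has dimension $m\beta$, and is invariant under $\sigma$ and $\nabla$.

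Suppose $(0,\lambda)\in\mathcal M$. Pairing it with $\nabla(0,\lambda)$ gives $\lambda^*C_0R^{-1}C_0^T\lambda=0$, so $C_0^T\lambda=0$. Then $\nabla(0,\lambda)=(0,\lambda'+A_0^T\lambda)\in\mathcal M$. Repeating the argument gives $C_0^T(A_0^T)^i\lambda=0$ for all $i$, so $\lambda=0$.

Thus $\mathcal M$ is a graph $\lambda=X_0\xi$. Isotropy makes $X_0$ Hermitian, and $\sigma$-invariance puts its entries in $\mathbb K$. Invariance under $\nabla$ is the Riccati equation
$$S_2-X_0'-A_0^TX_0-X_0A_0=(S_1-C_0^TX_0)^*R^{-1}(S_1-C_0^TX_0).$$
This gives (16) with $B_0v=R_0\big(z+R^{-1}(S_1-C_0^TX_0)\xi\big)$.

On a given side, read the basis of $\mathcal S$ as a matrix function $U$ of values of $v$. Its Wronskian matrix has the form $\Xi=U_{m-1}=\hat\Xi t^\Lambda e^\Phi$, where $\hat\Xi^{\pm1}$ grow at most like a power. Read $B_0$ as
$$B_0v=R_0\big(z-U^{(m)}\Xi^{-1}\xi\big).$$
The exponential factors cancel, so the coefficients have the required expansions, and $B_0U=0$ exactly. The identity in (16) holds up to a flat form, which is negligible against $|B_0v|^2+|p^{N_0}\xi|^2$. By (13), for short $J$,
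$$\|v\|^2+\|p^{N_0}\xi\|^2+\int q\le C\|B_0v\|^2\le C^2\int q,\qquad v\in\mathcal C_c^\infty(J).\tag{17}$$

Now let $v$ be as in the statement. The closure of $B_0\mathcal C_c^\infty(J)$ is the orthogonal complement of $\mathcal L_2(J)\cap\ker B_0^*$. By uniqueness for ODEs, we can modify $B_0v$ away from $a$ so that it lies in this complement. By (17), there is $v_0\in\mathcal D$ with $B_0(v-v_0)=0$ near $a$.

Thus $v-v_0=U\gamma$ with $\gamma$ constant, and $p^{N_0}\Xi\gamma\in\mathcal L_2$. It follows that $\gamma$ has no component with $\operatorname{Re}\phi\to+\infty$. By Lemma A.1, $U\gamma\in\mathcal D$. ∎

**Lemma A.3.** There is a matrix $G$ over $\mathbb K$, possibly with no columns, such that $B_0^*G=0$ and:

1. $G\gamma$ has a pole for each constant vector $\gamma\ne0$.
2. There is a surjective linear map $\pi\mapsto\gamma(\pi)$, defined on $\mathbb C[x]^\beta$, such that $B_0\pi-G\gamma(\pi)$ has no pole.
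3. $G^*G=\tau'$ for a Hermitian matrix $\tau$ over $\mathbb K$.

*Proof.* Work on the side $t>0$, and put $\Psi=(\Xi^{-1}C_0R_0^{-1})^*$. Then
$$\Psi^*B_0v=(\Xi^{-1}\xi)'.$$
Hence the columns of $\Psi$ form a basis of $\ker B_0^*$, both formally and as functions.

We first show that a square integrable $g\in\mathcal F_0^\beta\cap\ker B_0^*$ is zero. Write $g=\Psi\gamma$, with $\gamma$ in the block $\phi=0$. The identity
$$\gamma^*\Xi^{-1}\xi(x)=\int_a^xg^*B_0v$$
holds on $\mathcal C_c^\infty(J)$. By (17) it holds near $a$ for $v\in\mathcal D$. Taking $v=U\gamma$ gives $|\gamma|^2=0$.

Next let $\pi$ be a polynomial. The function $B_0^*B_0\pi$ equals $L\pi$ up to a flat term, so it is bounded. By (17),
$$|\langle B_0\pi,B_0v\rangle|\le C\|B_0v\|,\qquad v\in\mathcal C_c^\infty(J).$$
The Riesz theorem then gives a constant $\gamma$ with $B_0\pi-\Psi\gamma\in\mathcal L_2$.

If an element of $\mathcal F^\beta$ is square integrable, then so is each of its terms. Otherwise its terms of largest modulus would have the form $\rho(t)\sum c_ie^{i\psi_i(t)}$, with $\rho^2t^\nu$ bounded below and with distinct phases $\psi_i=\operatorname{Im}\phi_i+\lambda_i\log t$. The remaining terms would be $o(\rho)$. By integration by parts, the mean square of $\sum c_ie^{i\psi_i}$ is bounded below on all remote intervals of a fixed large length in $\log t$. This contradicts square integrability.

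We may therefore discard the components of $\Psi\gamma$ with $\phi\neq0$. This leaves $g\in\mathcal F_0^\beta\cap\ker B_0^*$ with $B_0\pi-g$ square integrable. Then $\sigma g-g$ is a square integrable solution, so it vanishes, and $g\in\mathbb K^\beta$. The same argument shows that $g$ is determined by $\pi$. Let the columns of $G$ be a basis of the space of all such $g$. This proves parts 1 and 2.

For part 3, let $g_i$ correspond to $\pi_i$, and put $f_i=B_0\pi_i-g_i$. Each $g_i^*B_0\pi_j$ is a derivative in $\mathbb K$, because $B_0^*g_i=0$. The product $(B_0\pi_i)^*B_0\pi_j$ differs from the polynomial $\pi_i^*L\pi_j$ by a derivative. The product $f_i^*f_j$ has no pole, so it is a derivative. Expanding $f_i^*f_j$ shows that $g_i^*g_j$ is a derivative. ∎

*Proof of Proposition 1.* Read $G$ and $\tau$ so that $\tau'=G^*G$ holds exactly. By part 1 of Lemma A.3, all eigenvalues of $\operatorname{sign}(a-x)\tau$ tend to $+\infty$ on both sides. Hence $\tau$ is invertible and $\tau^{-1}\to0$. Since
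$$(G\tau^{-1})^*(G\tau^{-1})=-(\tau^{-1})',$$
the matrix $G\tau^{-1}$ is square integrable and has no pole.

As $B_0^*G=0$, there is a matrix $\Gamma$ over $\mathbb K$ with $G^*B_0v=(\tau\Gamma\xi)'$. Define
$$Bv=B_0v-G\Gamma\xi,\qquad X=X_0+\Gamma^*\tau\Gamma.$$
For any $h$ and $\eta$,
$$\tau\eta'=G^*h\quad\Longrightarrow\quad(\eta^*\tau\eta)'=|h+G\eta|^2-|h|^2.\tag{18}$$
The premise holds for $h=Bv$ and $\eta=\Gamma\xi$. Together with (16), this gives
$$(\Gamma\xi)'=\tau^{-1}G^*Bv,\qquad q_1=|Bv|^2+(\xi^*X\xi)'.\tag{19}$$

*The poles have disappeared.* For a polynomial $v=\pi$, apply (18) with $h=B\pi$ and $\eta=\Gamma\xi-\gamma(\pi)$. Then $h+G\eta=B_0\pi-G\gamma(\pi)$ is bounded. Integrate between $x$ and the far end of $J$. By the sign of $\tau$, both $\int|B\pi|^2$ and $|\eta^*\tau\eta|(x)$ stay bounded as $x\to a$. Hence $B\pi$ has no pole and $\Gamma\xi\to\gamma(\pi)$.

Taking for $\pi$ monomials in $x-a$ of increasing degree shows that the coefficients of $B$ and $\Gamma$ have no poles. By (19) and polarization, the same holds for $X$. Also $\Gamma|_{t=0}\,\pi_{m-1}(a)=\gamma(\pi)$, so $\Gamma|_{t=0}$ is surjective.

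*Part 1.* At an interior point, let $X_a$ and $\Gamma_a$ be smooth functions with Taylor series $\operatorname{Re}X$ and $\Gamma$. At an endpoint, use the even parts in $t$, which are power series in $x-a$. For real $y$, (19) gives, up to a flat form,
$$W_a=\epsilon_1p^{2N_0}|\xi|^2+|Bv|^2,$$
where at an endpoint $|Bv|^2$ is averaged over $\pm t$. Since $Bv=R_0z+O(|\xi|)$ and $R_0^{-1}$ has a pole of finite order, $W_a\ge C^{-1}p^{2N}|y|^2$ for some $N$. Flat errors are therefore negligible. The first identity in (19) gives $|(\Gamma\xi)'|^2\le CW_a$ on each side, and hence the same bound for $\Gamma_a$.

*Part 2.* Let $\int W_a<\infty$ on one side, so that $\Gamma\xi$ has a limit at $a$. We claim that
$$v\in\mathcal D\quad\Longleftrightarrow\quad\Gamma\xi\to0.\tag{20}$$
On $\mathcal C_c^\infty(J)$ we have $\int W_a=\int q$, and hence $|\Gamma\xi(x)|^2\le C|x-a|\int q$. Passing to the limit proves the forward implication.

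For the converse, let $h\in\mathcal L_2(J)$ and $\eta=\int_a^x\tau^{-1}G^*h$. If $h$ vanishes near $a$, then (18) and the sign of $\tau$ give $\|h+G\eta\|\le\|h\|$. Fatou's lemma extends this to all $h$. Take $h=Bv$. If $\Gamma\xi\to0$, then by (19) the difference $\Gamma\xi-\eta$ decays faster than any power of $t$. Hence $B_0v=Bv+G\Gamma\xi$ is square integrable, and Lemma A.2 gives $v\in\mathcal D$. This proves (20), and with it part 2 at interior points.

At an endpoint, $\Gamma(t)\xi$ and $\Gamma(-t)\xi$ have the same limit. Indeed, they agree in the limit for polynomials, and by surjectivity we may subtract a polynomial from $v$ so that the first limit is zero. Then (20), applied for $t>0$ and then for $t<0$, shows that the second limit is zero. Since $\Gamma_a\xi$ is the average of the two, $\Gamma_a\xi\to0$ implies $v\in\mathcal D$. ∎
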